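\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ag}{\alpha_{\rm glob}}
\newcommand{\eps}{\epsilon}
\begin{document}

\title{Where Cyclic Coordinate Descent for $l_q$ Regularization Converges: Two Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cyclic coordinate descent (CCD) for $l_q$ regularization ($0<q<1$) is known to converge. We ask when its limit is the sparse signal, and when it is a global minimizer. The signal has $k=o(N)$ nonzero entries and is observed through $m\sim2\alpha k\log(N/k)$ noiseless Gaussian measurements, so that $l_1$ minimization has threshold $\alpha=1$. We find two explicit sharp thresholds. Above the first, CCD with continuation and a small constant stepsize converges linearly to the signal. Below it, no stepsize succeeds. For Gaussian amplitudes this threshold is $0.214$ for every $q$. The second is the threshold of global $l_q$ minimization. The two cross as $q$ varies. For Gaussian amplitudes and $q=1/2$, CCD solves the non-convex problem globally above its threshold. For $q=0.9$, it recovers the signal in a range where the global minimizer is wrong.
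\end{abstract}

\section{Introduction}

Suppose that a vector $\bar x\in\R^N$ with $k$ nonzero entries is observed through $y=A\bar x$, where $A\in\R^{m\times N}$ and $m<N$. For Gaussian $A$ and $k=o(N)$, $l_1$ minimization needs $(2+o(1))k\log(N/k)$ measurements, whatever the sizes of the nonzero entries \cite{DT,ALMT}. In the hope of needing fewer, one takes $0<q<1$ and solves
\begin{equation}
\min_{x\in\R^N}\Big\{T_\lambda(x)=\tfrac12\|Ax-y\|^2+\lambda\|x\|_q^q\Big\},\label{reg}
\end{equation}
or its limit as $\lambda\to0$,
\begin{equation}
\min\{\|x\|_q^q:\ Ax=y\}.\label{con}
\end{equation}
Zeng, Peng, Lin and Xu \cite{ZPLX} introduced a cyclic coordinate descent (CCD) algorithm with a stepsize for (\ref{reg}) and proved that it converges to a stationary point. They asked where it converges, and in particular whether the limit is a global or a local minimizer. Their partial answer is a sufficient condition for local minimality, stated in terms of the limit itself. Four groups of earlier results bear on the question.

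The first group concerns coordinate descent. Convergence with discontinuous thresholding is studied in \cite{ZPLX,MS,ZPL,HM}. Continuation in $\lambda$ is standard practice \cite{MFH}, and a modified pathwise algorithm has recovery guarantees under sparse eigenvalue conditions \cite{ZLZ}. These conditions determine $m$ only up to a constant factor, so they cannot show a saving over $l_1$ minimization.

The second group concerns the global minimizer of (\ref{con}). Chartrand and Staneva \cite{CS} showed that $C_1(q)k+qC_2(q)k\log(N/k)$ measurements suffice. A lower bound of order $qk\log(N/k)$ for uniform recovery is in \cite{FPRU}, and further bounds are in \cite{SY,WXT}. To our knowledge, the leading constant has not been determined for any $q\in(0,1)$. Replica and fixed-point calculations in the proportional regime suggest that any $m>k$ is enough \cite{Zheng,HZY}.

The third group gives explicit constants for other algorithms. Orthogonal matching pursuit succeeds with $(2+o(1))k\log(N-k)$ measurements \cite{FR}. Successive decoders do better when the amplitudes are unequal and their ranking or allocation is known \cite{FRG,JB}. Takeuchi \cite{Tak} analyzed Bayesian message passing for $k=o(N)$, which uses the law of the amplitudes. The truncated second moment in (\ref{a0}) below already governs that analysis, and we do not claim it as a new quantity.

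The last group gives evidence of hardness. It includes the overlap gap property \cite{GZ} and low-degree bounds \cite{BEH} for binary signals, and lower bounds for first-order methods with a fixed number of iterations \cite{CMW}.

In this paper we answer the question of \cite{ZPLX} in the noiseless Gaussian model with $k=o(N)$. Let $m\sim2\alpha k\log(N/k)$. Let $X$ have the limiting law of the nonzero entries, realized as its quantile function on $[0,1]$. Define
\begin{equation}
\alpha_0=\sup_{\theta>0}\frac{\E[X^2;\,|X|\le\theta]}{\theta^2},\qquad
\ag=\Big(\frac{\Gamma_q}{c_q}\Big)^{\frac2{2-q}},\label{a0}
\end{equation}
where
\begin{equation}
c_q=\frac{2-q}{q}\Big(\frac{2-q}{2-2q}\Big)^{1-q},\qquad
\Gamma_q=\sup_{0\ne Y\in L^2[0,1]}\frac{\E|X|^q-\E|X-Y|^q}{(\E Y^2)^{q/2}}.\label{cq}
\end{equation}
We prove the following.
\begin{enumerate}
\item[(a)] If $\alpha>\alpha_0$, CCD with a small constant stepsize and geometric continuation converges linearly to $\bar x$ (Theorem \ref{up}).
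\item[(b)] If $\alpha<\alpha_0$, it fails for every stepsize (Theorem \ref{down}). The underlying lower bound covers a large class of active-set methods and allows any number of iterations.
\item[(c)] The global minimizer of (\ref{con}) is $\bar x$ if $\alpha>\ag$, and is not $\bar x$ if $\alpha<\ag$ (Theorem \ref{glob}). This decides whether the limit of a successful CCD run minimizes (\ref{reg}) globally for small $\lambda$ (Theorem \ref{where}).
\end{enumerate}

Section II describes the model and the algorithm. Section III contains the theorems and their proofs. Section IV evaluates the thresholds in examples, and Section V concludes.

{\bf Notations:} $\|\cdot\|$ is the Euclidean or spectral norm. $A_i$ is the $i$-th column of $A$, and $A_I$, $x_I$ are restrictions to an index set $I$. The identity matrix is $\mathrm{Id}$. For two vectors, $\|(u,u')\|_*=(\sum_i\max\{u_i^2,u_i'^2\})^{1/2}$, which is a norm on pairs. ``W.h.p.'' means with probability tending to one. The constants $c,C>0$ do not depend on $N$ and may change from line to line.

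\section{Cyclic Coordinate Descent with Continuation}

This section fixes the random model, recalls the thresholding operator, and states the algorithm.

\subsection{$l_q$ Regularization with Gaussian Measurements}

The exponent $q\in(0,1)$ is fixed, and the following holds throughout.

\begin{assumption}
As $N\to\infty$, we have $k\to\infty$ and $k/N\to0$. With
\[
\ell=\log(N/k),\qquad n=\frac m{2\ell},
\]
the ratio $n/k$ tends to $\alpha\in(0,\infty)$. The entries of $A$ are i.i.d.\ $\mathcal N(0,1/m)$. The nonzero values $\xi_1,\dots,\xi_k$ of $\bar x$ are deterministic. Their empirical law converges, weakly and in second moment, to the law of $X$, where $\E X^2<\infty$ and $\PP(X=0)=0$. They occupy distinct positions $\pi(1),\dots,\pi(k)$, chosen uniformly at random and independently of $A$. We write $S=Supp(\bar x)$.
\end{assumption}

The randomness of the positions is used only in Section III-C. Note that $k=o(m)$, $m=o(N)$ and $\log N=o(m)$. By standard Gaussian estimates \cite{Ver}, w.h.p.
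\begin{equation}
\|A_S^TA_S-\mathrm{Id}\|=o(1),\qquad L_{\max}:=\max_i\|A_i\|^2=1+o(1).\label{std}
\end{equation}

For a stepsize $\mu\in(0,1]$, put
\[
s_q=\frac{2-2q}{2-q},\qquad \eta_\mu=(2\lambda\mu(1-q))^{\frac1{2-q}},\qquad \tau_\mu=\frac{\eta_\mu}{s_q},\qquad \phi(v)=\lambda qv^{q-1}.
\]
Then $\eta_\mu+\mu\phi(\eta_\mu)=\tau_\mu$. The thresholding operator $\mathcal T_\lambda$ of \cite{ZPLX} sends $z$ to $0$ if $|z|<\tau_\mu$. If $|z|>\tau_\mu$, it sends $z$ to $sgn(z)v$, where $v>\eta_\mu$ solves $v+\mu\phi(v)=|z|$. If $|z|=\tau_\mu$, it returns $0$ when the coordinate being updated is zero, and $sgn(z)\eta_\mu$ otherwise.

We call
\[
\theta(\lambda)=\tau_\mu/\mu=\mu^{-\frac{1-q}{2-q}}\,\tau_1
\]
the \emph{entry threshold}. A zero coordinate becomes nonzero exactly when its correlation with the residual exceeds $\theta(\lambda)$ in absolute value. The value $\mathcal T_\lambda(z)$ lies between $0$ and $z$, differs from $z$ by at most $\mu\theta(\lambda)$, and is either zero or of size at least $s_q\mu\theta(\lambda)$.

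\subsection{The Algorithm}

We fix $\mu\in(0,1)$. By (\ref{std}), the condition $\mu<1/L_{\max}$ of \cite{ZPLX} then holds w.h.p. The index $t$ counts full sweeps.

\begin{center}
CCD with Continuation\\[3pt]
\begin{tabular}{l}\hline
Choose $\lambda_1\ge\lambda_2\ge\cdots>0$ and start from $x=x^0=0$. For $t=1,2,\dots$:\\
Step 1. For $i=1,\dots,N$ in turn, replace $x_i$ by $\mathcal T_{\lambda_t}\big(x_i+\mu A_i^T(y-Ax)\big)$.\\
Step 2. Set $x^t=x$.\\\hline
\end{tabular}
\end{center}

We write $\theta_t=\theta(\lambda_t)$. A constant schedule gives the algorithm of \cite{ZPLX}, for which we quote three facts.

\begin{lemma}[Property 2 and Theorems 5 and 6 in \cite{ZPLX}]\label{quote}
Let $\lambda$ be fixed and $\mu<1/L_{\max}$.
\begin{enumerate}
\item[(a)] An update that changes a coordinate by $\Delta$ lowers $T_\lambda$ by at least $\frac12(\mu^{-1}-L_{\max})\Delta^2$.
\item[(b)] From any initial point the iterates converge to some $x$. On $I=Supp(x)$ it satisfies $|x_i|\ge\eta_\mu$ and $A_i^T(y-Ax)=sgn(x_i)\phi(|x_i|)$.
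\item[(c)] This limit is a local minimizer if the least eigenvalue of $A_I^TA_I$ exceeds $\lambda q(1-q)(\min_{i\in I}|x_i|)^{q-2}$.
\end{enumerate}
\end{lemma}

The stepsize enters our results through
\begin{equation}
b_\mu=\frac{\phi(\eta_1)}{\theta(\lambda)}=\frac q{2-q}\,\mu^{\frac{1-q}{2-q}},\qquad
\alpha_\mu=\sup_{\theta>0}\Big\{\frac{\E[X^2;|X|\le\theta]}{\theta^2}+b_\mu^2\,\PP(|X|>\theta)\Big\}.\label{amu}
\end{equation}
We have $\alpha_0\le\alpha_\mu\le\min\{1,\alpha_0+b_\mu^2\}$, so $\alpha_\mu\to\alpha_0$ as $\mu\to0$.

\begin{remark}
In \cite{ZPLX} the stepsize secures convergence and sets its speed. Here it also has a statistical role. The number $b_\mu$ bounds the shrinkage of a settled nonzero coordinate relative to the entry threshold. A small stepsize therefore keeps wrong coordinates out while hardly biasing the right ones.
\end{remark}

\section{Convergence Analysis}

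We begin with estimates for the matrix. We then prove recovery above $\alpha_0$ and failure below $\alpha_0$, and finally compare the limit with the global minimizer.

\subsection{Some Basic Properties of the Measurement Matrix}

Write $A^TA-\mathrm{Id}=L+U$, with $L$ strictly lower triangular and $U$ upper triangular. In terms of the error $u^t=\bar x-x^t$, sweep $t$ reads
\begin{equation}
x_i^t=\mathcal T_{\lambda_t}\big((1-\mu)x_i^{t-1}+\mu(\bar x_i+f_i^t)\big),\qquad f^t=Uu^{t-1}+Lu^t.\label{rec}
\end{equation}
The properties of $\mathcal T_\lambda$ give
\begin{equation}
|u_i^t|\le(1-\mu)|u_i^{t-1}|+\mu|f_i^t|+\mu\theta_t\,\mathbf 1_{\{i\in S\}}.\label{crude}
\end{equation}
Call a set $F$ \emph{$\eps$-small} if $F\subset S^c$ and $|F|\le\eps n$.

\begin{property}\label{mat}
There is an absolute constant $C_0$ such that, for fixed $\eps,\delta\in(0,1)$, the following hold w.h.p.
\begin{enumerate}
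\item[(a)] For every $\eps$-small $F$ and $I=S\cup F$, we have $\|L_{II}\|+\|U_{II}\|\le C_0\sqrt\eps$. In particular $\|A_I^TA_I-\mathrm{Id}\|\le C_0\sqrt\eps$.
\item[(b)] For every $\eps$-small $F$ and all $u,u'$ supported in $S$, we have $\|(Uu+Lu')_F\|\le(1+\delta)\sqrt\eps\,\|(u,u')\|_*$.
\item[(c)] For every $r\in\R^m$ there is an $\eps$-small $F$ with $\|A_F^Tr\|\ge(1-\delta)\sqrt\eps\,\|r\|$.
\end{enumerate}
\end{property}

\begin{proof}
The number of $\eps$-small sets is at most
\begin{equation}
\exp\big(\eps n\log(eN/(\eps n))\big)=\exp\big(\eps m/2+o(m)\big).\label{count}
\end{equation}
The unit sphere of a normed space of dimension $O(k)$ has a net of any fixed mesh with $e^{O(k)}=e^{o(m)}$ points.

(a) Fix unit vectors $v,v'$. Each of $v^TLv'$ and $v^TUv'$ is an average, over the $m$ rows of $A$, of independent centered Gaussian quadratic forms whose matrices have Frobenius norm at most one. By Bernstein's inequality \cite{Ver}, its absolute value exceeds $x$ with probability at most $2\exp(-cm\min\{x,x^2\})$. Take $x$ to be a large multiple of $\sqrt\eps$. A union bound over $F$ and over $1/4$-nets for $v,v'$ proves (a).

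(b) Condition on $A_S$ satisfying (\ref{std}), and fix a pair with $\|(u,u')\|_*=1$. For $j\notin S$ we have $(Uu+Lu')_j=A_j^TAu^{[j]}$, where $u^{[j]}$ agrees with $u'$ before position $j$ and with $u$ after it. Since $\|u^{[j]}\|\le1$, these are independent centered Gaussians with variances at most $(1+o(1))/m$. As $|F|=o(m)$, Gaussian concentration shows that their norm on $F$ exceeds $(1+\delta/2)\sqrt\eps$ with probability at most $\exp(-(1+\delta/2)^2\eps m/2+o(m))$. Take a union bound over $F$ and a $\delta/4$-net for $\|\cdot\|_*$. Passing from the net to the sphere costs a factor $(1-\delta/4)^{-1}$.

(c) For a fixed unit vector $r$, the number of $j\notin S$ with $|A_j^Tr|\ge(1-\delta/2)n^{-1/2}$ is binomial. Since $n^{-1/2}=\sqrt{2\ell/m}$, its mean is at least $ke^{\delta\ell/2}$ for large $N$, and $ke^{\delta\ell/2}/m\to\infty$. By Chernoff's bound, w.h.p.\ this number exceeds $\eps n$ at all of the $e^{O(m)}$ points of a net of fixed mesh. By (a), $\|A_F\|$ is bounded uniformly in $F$, so a small enough mesh gives the claim for all $r$.
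\end{proof}

The next property controls several sparse combinations of columns at once. For a $d\times d$ positive semidefinite matrix $G$, let $\mathcal I(G)=\operatorname{tr}G-d-\log\det G\in[0,\infty]$.

\begin{property}\label{gram}
Fix $\eps\in(0,1)$ and an integer $J$. W.h.p.\ the following holds for all $j\le J$. Let $v_0$ be a unit vector supported in $S$, and let $v_1,\dots,v_j$ be unit vectors supported in disjoint $\eps$-small sets. Then the Gram matrix $G$ of $Av_0,\dots,Av_j$ satisfies $\mathcal I(G)\le(j+1)\eps$.
\end{property}

\begin{proof}
For fixed vectors, $G$ is the sample second-moment matrix of $m$ standard Gaussian vectors in $\R^{j+1}$. By Cram\'er's theorem \cite{DZ}, it satisfies a large deviation principle with speed $m$ and rate function $\mathcal I/2$. Hence $\mathcal I(G)\ge(j+\frac12)\eps$ has probability at most $\exp(-(j+\frac12)\eps m/2+o(m))$. By (\ref{count}), there are at most $\exp(j\eps m/2+o(m))$ choices of supports and net points. So w.h.p.\ the Gram matrices of all net points lie in the compact set $\{\mathcal I\le(j+\frac12)\eps\}$, which is contained in the open set $\{\mathcal I<(j+1)\eps\}$. By Property \ref{mat}(a), moving to the nearest net points changes $G$ by at most a constant times the mesh. A small enough mesh completes the proof.
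\end{proof}

\subsection{Convergence to the Sparse Signal}

We first study one coordinate under a small disturbance. Given $\delta$ and $M>2$, define
\[
\beta(a)=\begin{cases}a,&0\le a\le1+3\delta,\\ b_\mu,&1+3\delta<a<M,\\0,&a\ge M.\end{cases}
\]

\begin{lemma}\label{scalar}
For each $\delta\in(0,\frac14)$ there are $\nu$ and $M$, depending only on $q,\mu,\delta$, with the following property. Let the scalars $x^0,\dots,x^T$, with $T\ge\nu-1$, satisfy
\[
x^t=\mathcal T_{\lambda_t}\big((1-\mu)x^{t-1}+\mu(a+f^t)\big).
\]
Suppose that $\lambda_t$ is nonincreasing, $\theta\le\theta_t\le(1+\delta)\theta$, $|f^t|\le\delta\theta$ and $|x^0-a|\le\theta/\delta$. Then
\[
|x^T-a|\le\big(\beta(|a|/\theta)+3\delta\big)\theta .
\]
\end{lemma}

\begin{proof}
By scaling and symmetry, take $\theta=1$ and $a\ge0$. As in (\ref{crude}), $|x^t-a|\le1/\delta$ for all $t$.

Thresholding moves a point toward $0$, so it does not increase the distance to $[0,a]$. The distance $d_t$ from $x^t$ to $[0,a]$ therefore satisfies $d_t\le(1-\mu)d_{t-1}+\mu\delta$. After a bounded number of steps, $|x^t-a|\le a+2\delta$. This settles the case $a\le1+3\delta$.

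Now let $a>1+3\delta$, so that $a+f^t\ge\theta_t+\delta$. If $x^{t-1}<0$, then $x^t\ge\min\{0,x^{t-1}+\mu\}$. Thus the iterate becomes nonnegative in a bounded number of steps. If $x^{t-1}\ge0$, the argument of $\mathcal T_{\lambda_t}$ exceeds $\tau_\mu$. Then $x^t\ge\eta_\mu$ and
\begin{equation}
(1-\mu)(x^t-x^{t-1})=\mu\big(a+f^t-x^t-\phi(x^t)\big),\label{active}
\end{equation}
where $\phi,\eta,\tau$ are evaluated at $\lambda_t$.

The convex function $v+\phi(v)$ is at most $\theta_t$ at both $v=\eta_\mu$ and $v=\eta_1$, and hence between them. By (\ref{active}), $x^t\le\eta_1$ therefore forces $x^t\ge x^{t-1}+\mu\delta$. Since $\eta_1\le2$ is nonincreasing in $t$, after a bounded number of steps we have $x^t>\eta_1$ for good. From then on, $\phi(x^t)\le b_\mu\theta_t\le b_\mu+\delta$ and
\[
|x^t-a|\le(1-\mu)|x^{t-1}-a|+\mu\big(\delta+\phi(x^t)\big).
\]
After a bounded number of further steps, the error is at most $b_\mu+3\delta$. Finally, if $a\ge M$, then $x^t\ge M-1/\delta$. For large $M$ this gives $\phi(x^t)\le\delta$, and the same inequality gives an error of at most $3\delta$.
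\end{proof}

\begin{theorem}\label{up}
Let $0<\mu<1$ and $\alpha>\alpha_\mu$. There is $\rho_0<1$ such that, for each fixed $\rho\in[\rho_0,1)$, the following holds w.h.p. For every schedule $\lambda_t=\lambda_1\rho^{t-1}$ with $\theta_1\ge\|\bar x\|_\infty$,
\begin{equation}
\|x^t-\bar x\|\le2\sqrt n\,\theta_t\qquad\text{for all }t\ge1 .\label{rate}
\end{equation}
The same bound holds for $\lambda_t=\max\{\lambda_1\rho^{t-1},\lambda\}$ whenever $\theta(\lambda)\le c\min_{i\in S}|\bar x_i|$.

In particular, if $\alpha>\alpha_0$, then for every sufficiently small constant stepsize there is a geometric schedule for which $x^t$ converges linearly to $\bar x$, w.h.p.
\end{theorem}

A wrong coordinate that has entered may stay nonzero long after its correlation has dropped below $\theta_t$, so wrong coordinates could accumulate. The proof shows that few enter in each sweep, and that only a bounded number of sweeps can sustain many of them.

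\begin{proof}
In this proof $C$ depends only on $q,\mu,\alpha$ and the law of $X$.

\emph{Choice of constants.} Let $\psi(a)=a^2$ for $|a|\le1$, and $\psi(a)=b_\mu^2$ otherwise. This function is bounded and upper semicontinuous, and $\alpha_\mu=\sup_\theta\E\psi(X/\theta)$. By considering subsequences along which $\theta$ converges in $[0,\infty]$, we obtain $\limsup_N\sup_\theta k^{-1}\sum_{i\in S}\psi(\bar x_i/\theta)\le\alpha_\mu$. Hence there is $\gamma\in(0,\frac14)$ such that, for large $N$,
\begin{equation}
\sum_{i\in S}\psi(\bar x_i/\theta)\le(1-4\gamma)^2n\qquad\text{for all }\theta>0.\label{margin}
\end{equation}
Take $\delta\le\mu/2$ small in terms of $\gamma$ and $C$. Take $\nu,M$ from Lemma \ref{scalar}, enlarging $\nu$ so that $(1-\mu)^{\nu-1}\le\delta$. Choose $\rho_0$ so that $\theta_{t-\nu}\le(1+\delta)\theta_t$ always, and let $c=1/M$. Since $\beta(a)^2\le(1+3\delta)^2\psi(a/(1+3\delta))$,
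\[
\kappa_t:=\Big(\sum_{i\in S}\beta(|\bar x_i|/\theta_t)^2\Big)^{1/2}\le(1+3\delta)(1-4\gamma)\sqrt n .
\]

Call sweep $t$ \emph{quiet} if at most $\delta^2n$ indices satisfy $\delta<|\bar x_i|/\theta_t<M$. In a quiet sweep, $\kappa_t\le C\delta\sqrt n$. Under either schedule, each $i\in S$ satisfies these two inequalities for a bounded number of $t\ge1$. So only a bounded number of sweeps are not quiet. Consequently there is a constant $K\ge1$ such that, for all but $K$ values of $t\ge1$, we have $t\ge\nu$ and the sweeps $t-\nu+1,\dots,t$ are all quiet.

Finally, take $\eps$ small in terms of all the previous constants, and let $\eps'=\eps/(2K)$. Assume that Property \ref{mat}(a),(b) hold for $2\eps$ and for $\eps'$. The rest of the proof is deterministic.

\emph{Induction.} For $t\le0$, set $x^t=0$, $f^t=0$ and $\lambda_t=\lambda_1$. The first equation of (\ref{rec}) remains valid there, because $\theta_1\ge\|\bar x\|_\infty$. Let $F_t=Supp(x^t)\setminus S$. For a constant $C_1$ fixed in Step 1, we prove that
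\begin{equation}
\|u_S^t\|\le\sqrt n\,\theta_t,\qquad \|f_S^t\|\le C_1\sqrt{\eps n}\,\theta_t,\qquad \|u_{S^c}^t\|\le2C_1\sqrt{\eps n}\,\theta_t,\qquad |F_t|\le\eps n.\label{inv}
\end{equation}
These bounds imply (\ref{rate}), and they hold for $t\le0$ by (\ref{margin}). Suppose that they hold before time $t$, and write $\theta=\theta_t$.

Run sweep $t$, but halt it if the set $F'$ of coordinates in $S^c$ that have changed from zero to nonzero reaches size $\lfloor\eps'n\rfloor$. Let $u=u^{t-1}$, and let $u'$ be the error when the sweep ends or halts. Put $f=Uu+Lu'$, so that $f_i=f_i^t$ at every visited coordinate. Both errors are supported in $S\cup F$, where $F=F_{t-1}\cup F'$ is $2\eps$-small.

\emph{Step 1: rough bounds.} By (\ref{crude}),
\[
\|(u,u')\|_*\le\|u\|+\|f_{S\cup F}\|+\sqrt k\,\theta .
\]
Here $\|u\|\le3\sqrt n\,\theta$, and Property \ref{mat}(a) gives $\|f_{S\cup F}\|\le C_0\sqrt{2\eps}\,\|(u,u')\|_*$. Absorbing this term yields $\|f_{S\cup F}\|\le C_1\sqrt{\eps n}\,\theta$, where $C_1$ depends only on $\alpha$. Applying (\ref{crude}) on $F$ then gives
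\begin{equation}
\|(u_F,u_F')\|_*\le C\sqrt{\eps n}\,\theta .\label{false}
\end{equation}

\emph{Step 2: the sharp bound on $S$.} Let $\hat f_i$ be the maximum of $|f_i|$ and $|f_i^{t-\nu+1}|,\dots,|f_i^{t-1}|$. Then $\|\hat f_S\|\le C\sqrt{\nu\eps n}\,\theta\le\delta^2\sqrt n\,\theta$. Call $i\in S$ \emph{bad} if $\hat f_i>\delta\theta$ or $|u_i^{t-\nu}|>\theta/\delta$. There are at most $5\delta^2n$ bad indices. Iterating (\ref{crude}) gives
\[
\max\{|u_i|,|u_i'|\}\le\delta|u_i^{t-\nu}|+\hat f_i+2\theta ,
\]
so the bad indices contribute at most $C\delta\sqrt n\,\theta$ to $\|(u_S,u_S')\|_*$. For every other index, Lemma \ref{scalar}, started at time $t-\nu$, bounds both $|u_i|$ and $|u_i'|$. Therefore
\begin{equation}
\|(u_S,u_S')\|_*\le(\kappa_t+C\delta\sqrt n)\,\theta\le(1-3\gamma)\sqrt n\,\theta .\label{sharp}
\end{equation}

\emph{Step 3: few wrong coordinates enter.} Split $u,u'$ into their parts on $S$ and on $F$. Apply Property \ref{mat}(b) to the first part, and Property \ref{mat}(a) with (\ref{false}) to the second. For $\tilde\eps\in\{\eps',2\eps\}$ and every $\tilde\eps$-small $H\subset F$, this gives
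\begin{equation}
\|f_H\|\le(1+\delta)\sqrt{\tilde\eps}\,\|(u_S,u_S')\|_*+C\eps\sqrt n\,\theta .\label{field}
\end{equation}
Every $j\in F'$ has $|f_j|>\theta$. If the sweep halted, then (\ref{sharp}) and (\ref{field}) with $H=F'$ would give
\[
\sqrt{\lfloor\eps'n\rfloor}\le\big(1-2\gamma+C\sqrt{K\eps}\big)\sqrt{\eps'n},
\]
which is false for small $\eps$ and large $N$. So the sweep is completed, and $|F'|\le\eps'n$. The first two bounds in (\ref{inv}) follow from Steps 1 and 2. The third follows from (\ref{crude}), since $2C_1(1-\mu)(1+\delta)+\mu C_1\le2C_1$.

\emph{Step 4: wrong coordinates do not accumulate.} In a quiet sweep, (\ref{sharp}) and (\ref{field}) give $\|f_F\|\le C\delta\sqrt{\eps n}\,\theta$. If the last $\nu$ sweeps were quiet, then (\ref{crude}) gives $\|u_{S^c}^t\|\le C\delta\sqrt{\eps n}\,\theta$. Nonzero entries have size at least $s_q\mu\theta$, so in this case $|F_t|\le C\delta^2\eps n\le\eps n/2$. There are at most $K$ other sweeps, and each adds at most $\eps'n$ indices. Hence $|F_t|\le\eps n/2+K\eps'n=\eps n$ in every case. This completes the induction.
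\end{proof}

\begin{remark}
The choice $\theta_1=2\|y\|$ is admissible w.h.p. It gives relative error $\zeta$ after $O(\log(k/\zeta))$ sweeps. The update rule uses neither $k$ nor the law of $X$. The problem determines only how small $\mu$ and $1-\rho$ must be.
\end{remark}

\subsection{Failure Below the Threshold}

The lower bound uses one feature of CCD: a column has no influence on the iterates until its coordinate first becomes nonzero.

A \emph{screening procedure} receives $y$ and starts with all columns closed. At each of finitely or countably many steps, it chooses a closed index $j$ and a Borel set $\mathcal B\subset\R^m$, measurably in what it has seen. If $A_j\in\mathcal B$, column $j$ is opened and revealed in full. Otherwise the procedure learns only that $A_j\notin\mathcal B$. It may know the values $\xi_l$, but not their positions, and its computation is unrestricted.

CCD started at zero is a screening procedure, with $\mathcal B=\{v:|v^T(y-Ax)|>\theta_t\}$. So are its Jacobi counterpart and its variants with other penalties or update orders.

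\begin{lemma}\label{screen}
If $\alpha<\alpha_0$, there is $c_0>0$ such that every screening procedure satisfies the following w.h.p. At every step at which at most $k(N/k)^{c_0}$ columns are open, the entries of $\bar x$ at closed indices have squared norm at least $c_0k$.
\end{lemma}

\begin{proof}
Choose $\theta_*$ with $\PP(|X|=\theta_*)=0$ and $\E[X^2;|X|\le\theta_*]>\alpha\theta_*^2$. Let $W=\{l:|\xi_l|\le\theta_*\}$. For $V\subset W$, put
\[
\Sigma_V=\sum_{l\in V}\xi_l^2,\qquad w_V=\sum_{l\in V}\xi_lA_{\pi(l)} .
\]
For some fixed $\gamma>0$ and all large $N$, we have $n\theta_*^2\le(1-3\gamma)\Sigma_W$. Let $h=\lceil\delta k\rceil$, where the constant $\delta>0$ is so small that
\begin{equation}
h\theta_*^2\le\Sigma_W/2,\qquad -\log(1-h\theta_*^2/\Sigma_W)\le(1-2\gamma)h/n.\label{hchoice}
\end{equation}
Put $B=k(N/k)^\gamma$. It suffices to show that, w.h.p., fewer than $h$ of the first $B$ opened columns belong to $\pi(W)$. The closed entries then have squared norm at least $\Sigma_W/2\ge ck$.

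Fix $V\subset W$ with $|V|=h$. Consider the modified run in which every test on a column of $\pi(W\setminus V)$ is answered negatively. Let $\mathcal E_V$ be the event that all of $\pi(V)$ is among the first $B$ columns opened in this run. If the true run opens $h$ columns of $\pi(W)$ among its first $B$, then $\mathcal E_V$ occurs with $\pi(V)$ the first $h$ of them. Indeed, the two runs agree until those $h$ columns have been opened.

The event $\mathcal E_V$ is determined by $\pi$, $w_W$ and the columns outside $\pi(W\setminus V)$. Let $\mathbb Q_V$ be the law of these variables under which $w_W\sim\mathcal N(0,\Sigma_W\mathrm{Id}/m)$ is independent of the others. Under $\mathbb Q_V$, condition on the positions of the labels outside $V$. The positions of $V$ are then uniform among the remaining ones and independent of the modified run. Hence
\[
\mathbb Q_V(\mathcal E_V)\le\Big(\frac B{N-k}\Big)^h=\exp\big(-(1-\gamma)h\ell+o(m)\big).
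\]
The true law of the same variables has density
\[
\Big(\frac{\Sigma_W}{\Sigma_{W\setminus V}}\Big)^{m/2}\exp\Big[\frac m2\Big(\frac{\|w_W\|^2}{\Sigma_W}-\frac{\|w_W-w_V\|^2}{\Sigma_{W\setminus V}}\Big)\Big]
\]
with respect to $\mathbb Q_V$. On the event (\ref{std}), both fractions in the exponent are $1+o(1)$, uniformly in $V$. By (\ref{hchoice}) and $m=2n\ell$, the density is then at most $\exp((1-2\gamma)h\ell+o(m))$. Summing over $V$, the probability that (\ref{std}) holds and some $\mathcal E_V$ occurs is at most
\[
2^k\exp(-\gamma h\ell+o(m)).
\]
This tends to zero, since $h\ell$ is of order $m$ and $k=o(m)$.
\end{proof}

\begin{theorem}\label{down}
Let $\alpha<\alpha_0$ and $0<\mu<1$. There is $c>0$ such that the following hold w.h.p.\ for each given nonincreasing schedule, which may depend on $y$.
\begin{enumerate}
\item[(a)] $\|x^t-\bar x\|^2\ge ck$ for all $t$ with $\theta_t\ge(N/k)^{-c}$, however many such sweeps there are. In particular, this bound holds for the limit of the algorithm of \cite{ZPLX} started at zero with any fixed $\lambda$.
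\item[(b)] If $\lambda_t=\lambda_1\rho^{t-1}$ with a fixed $\rho\in(0,1)$ and $\theta_1\ge\|\bar x\|_\infty$, then $\|x^t-\bar x\|^2\ge ck$ for all $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Neither a coordinate update nor a decrease of $\lambda$ raises the objective, whose initial value is $\|y\|^2/2\le Ck$. By Lemma \ref{quote}(a), each column opened during the first $t$ sweeps lowers it by at least a constant times $\theta_t^2$. So at most $Ck/\theta_t^2$ columns are open after sweep $t$. This is less than $k(N/k)^{c_0}$ when $\theta_t\ge(N/k)^{-c_0/3}$. Since $x^t$ vanishes at closed indices, Lemma \ref{screen} proves (a).

(b) We show that the iterates hardly move after the range covered by (a). Let $I=\{1,\dots,4m\}$. W.h.p., $\|A_I^Tr\|\ge\|r\|/2$ for all $r$ \cite{Ver}, and $\|L_{II}\|\le C$ by the proof of Property \ref{mat}(a). Put $r=y-Ax^t$ and $\Delta=x^{t+1}-x^t$. In sweep $t+1$, coordinate $i$ sees the correlation $A_i^Tr-(L\Delta)_i$, which differs from $\Delta_i/\mu$ by at most $\theta_t$. Restricting to $I$ gives
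\[
\|r\|^2\le C\|\Delta\|^2+Cm\theta_t^2 .
\]
Let $E_t=T_{\lambda_t}(x^t)$. By Lemma \ref{quote}(a), for some $c'\in(0,1)$,
\[
E_t-E_{t+1}\ge(1-\rho)\lambda_t\|x^t\|_q^q+c\|\Delta\|^2\ge c'E_t-Cm\theta_t^2 .
\]
Let $t_1$ be the first sweep with $m\theta_t^2\le k$. Since $E_{t_1}\le Ck$ and $\theta_t$ decays geometrically, there is a constant $\rho'<1$ such that
\[
\|x^{t+1}-x^t\|^2\le CE_t\le Ck(\rho')^{t-t_1}\qquad(t\ge t_1).
\]
Let $t_0$ be the last sweep covered by (a). Then $\theta_{t_1}$ is of order $\ell^{-1/2}$, while $\theta_{t_0}$ is of order $e^{-c\ell}$, so $t_0-t_1\to\infty$. Thus $\sum_{t\ge t_0}\|x^{t+1}-x^t\|=o(\sqrt k)$, and (b) follows from (a) with a smaller constant.
\end{proof}

\subsection{Convergence to a Global Minimizer}

A competitor of $\bar x$ in (\ref{con}) removes a vector $e$ from the true coordinates and must represent $Ae$ by wrong columns. The next lemma finds the exact cost of doing so. Its constant is
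\begin{equation}
c_q=\frac2{q\,\max_{s>0}s^{1-q}(2-s)},\label{cvar}
\end{equation}
and the maximum is attained at $s=s_q=\eta_\mu/\tau_\mu$, the jump ratio of the thresholding operator.

The upper bound is a greedy refinement, an idea used for the $l_q$ quotient property \cite{SY} and in lossy compression \cite{VST}. The lower bound imposes a first-moment constraint on every prefix of the sorted coefficients, as in the generalized random energy model \cite{Der}.

\begin{lemma}\label{cost}
For each $\zeta>0$, w.h.p.\ every $e$ supported in $S$ satisfies
\[
(c_q-\zeta)\,n^{1-q/2}\|e\|^q\le\min\{\|z\|_q^q:\ Az=Ae,\ z_S=0\}\le(c_q+\zeta)\,n^{1-q/2}\|e\|^q .
\]
\end{lemma}

\begin{proof}
\emph{Upper bound.} Let $s=s_q$, and take $\delta,\eps$ small. Given $r\ne0$, choose $F$ by Property \ref{mat}(c). Let $z'$ be supported in $F$, in the direction of $A_F^Tr$, with norm $s\sqrt\eps\|r\|$. Property \ref{mat}(a) and H\"older's inequality give
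\[
\|r-Az'\|^2\le(1-\eps\sigma)\|r\|^2,\qquad \|z'\|_q^q\le\eps s^qn^{1-q/2}\|r\|^q,
\]
where $\sigma=2s(1-\delta)-s^2(1+C_0\sqrt\eps)>0$. Iterate from $r=Ae$, and let $z$ be the sum of all the steps. The series converges and $Az=Ae$. By subadditivity of $\|\cdot\|_q^q$,
\[
\|z\|_q^q\le\frac{\eps s^qn^{1-q/2}\|Ae\|^q}{1-(1-\eps\sigma)^{q/2}}\le\frac{2s^q}{q\sigma}\,n^{1-q/2}\|Ae\|^q .
\]
As $\delta,\eps\to0$, the factor $2s^q/(q\sigma)$ tends to $c_q$. Together with (\ref{std}), this proves the upper bound.

\emph{Lower bound.} Fix a small $\delta$ and let $J_0=\lceil1/\delta\rceil$. Take $\eps$ small in terms of $\delta$, and then $J>J_0$ large in terms of $\eps$. Assume Property \ref{gram}, and Property \ref{mat}(a) with $J_0\eps$ in place of $\eps$.

Let $e\ne0$, $Az=Ae$ and $z_S=0$. Sort $S^c$ by decreasing $|z_i|$ and cut it into blocks of size $\lfloor\eps n\rfloor$. Write $z=\sum_{j\ge1}a_jv_j$, where $v_j$ is a unit vector on block $j$ and $a_1\ge a_2\ge\cdots\ge0$. No entry of block $j+1$ is larger in size than any entry of block $j$. Therefore
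\begin{equation}
D:=\sum_{j\ge2}a_j^q\le\lfloor\eps n\rfloor^{q/2-1}\|z\|_q^q,\qquad a_{j+1}^q\le D/j .\label{shell}
\end{equation}
Put $g_0=Ae/\|e\|$, $g_j=Av_j$ and $r_j=Ae-\sum_{i=1}^ja_ig_i$. Property \ref{mat}(a) gives $\|g_j\|\le2$ and
\begin{equation}
\|r_{J_0}\|^q\ge(1-\delta)\|e\|^q .\label{head}
\end{equation}
Also $\|r_J\|\le2\sum_{j>J}a_j\le2a_{J+1}^{1-q}D$. By (\ref{shell}), for large $J$,
\begin{equation}
c_q\|r_J\|^q\le2c_qJ^{q-1}D\le\delta\eps^{1-q/2}D.\label{tail}
\end{equation}

Let $p_j$ be the norm of the projection of $g_j$ onto the span of $g_0,\dots,g_{j-1}$. Let $d_j=\|g_j\|^2-p_j^2$ and
\[
\mathcal I_j=p_j^2+d_j-1-\log d_j\ \ge\ p_j^2 .
\]
The Gram matrix of $g_0,\dots,g_j$ has trace $\sum_{i\le j}(p_i^2+d_i)$ and determinant $\prod_{i\le j}d_i$. So Property \ref{gram} states that
\begin{equation}
\sum_{i=0}^j\mathcal I_i\le(j+1)\eps\qquad(j\le J).\label{prefix}
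\end{equation}
We claim that, for $1\le j\le J$,
\begin{equation}
c_q\big(\|r_{j-1}\|^q-\|r_j\|^q\big)\le\frac{\eps^{1-q/2}a_j^q}{1-\delta}\Big[\frac q2+\Big(1-\frac q2\Big)\frac{\mathcal I_j}\eps\Big].\label{step}
\end{equation}
We may assume $a_j>0$. Put $\omega=d_j-p_j^2$.

\textit{Case 1:} $\omega\ge1-\delta$. The vector $r_{j-1}$ lies in the span of $g_0,\dots,g_{j-1}$. So the part of $g_j$ orthogonal to this span has inner product $-a_jd_j$ with $r_j$, and in particular $r_j\neq0$. Expanding $r_{j-1}=r_j+a_jg_j$ gives
\[
\|r_{j-1}\|^2-\|r_j\|^2\le2a_jp_j\|r_j\|-\omega a_j^2 .
\]
If $p_j=0$, then (\ref{step}) is immediate. Otherwise put $s=\omega a_j/(p_j\|r_j\|)$. By concavity of $x^{q/2}$,
\[
\|r_{j-1}\|^q-\|r_j\|^q\le\frac q2\|r_j\|^{q-2}\big(2a_jp_j\|r_j\|-\omega a_j^2\big)=\frac q2\,s^{1-q}(2-s)\,\omega^{q-1}a_j^qp_j^{2-q}.
\]
By (\ref{cvar}), the left side of (\ref{step}) is at most $(1-\delta)^{-1}a_j^qp_j^{2-q}$. Now apply $x^{1-q/2}\le\frac q2+(1-\frac q2)x$ with $x=p_j^2/\eps$.

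\textit{Case 2:} $\omega<1-\delta$. The function $p^2+d-1-\log d$ vanishes only at $(p,d)=(0,1)$ and grows linearly in $p^2+d$. Hence in this case $\|g_j\|^q\le C_\delta\mathcal I_j$, where $C_\delta$ does not depend on $\eps$. The left side of (\ref{step}) is at most $c_qa_j^q\|g_j\|^q$. So (\ref{step}) holds once $\eps$ is so small that $c_qC_\delta\le(1-\frac q2)\eps^{-q/2}$.

It remains to add up the steps. Since $a_j$ is nonincreasing, summation by parts and (\ref{prefix}) give
\[
\sum_{j=J_0+1}^Ja_j^q\,\frac{\mathcal I_j}\eps\le\sum_{j=J_0+1}^Ja_j^q+(J_0+1)a_{J_0+1}^q\le D+2a_{J_0+1}^q\le(1+2\delta)D .
\]
Sum (\ref{step}) over $J_0<j\le J$, and use (\ref{head}) and (\ref{tail}). The result is
\[
(1-\delta)c_q\|e\|^q\le\Big(\frac{1+2\delta}{1-\delta}+\delta\Big)\eps^{1-q/2}D .
\]
With (\ref{shell}) and $\delta$ small, this is the lower bound.
\end{proof}

\begin{theorem}\label{glob}
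If $\alpha>\ag$, then w.h.p.\ $\bar x$ is the unique solution of (\ref{con}). If $\alpha<\ag$, there is $c>0$ such that w.h.p.\ the minimum in (\ref{con}) is at most $(1-c)\|\bar x\|_q^q$.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}
\sup_{e\ne0,\ Supp(e)\subset S}\frac{\|\bar x\|_q^q-\|\bar x-e\|_q^q}{k^{1-q/2}\|e\|^q}\ \longrightarrow\ \Gamma_q .\label{gam}
\end{equation}
Order $S$ by the values of $\bar x$, and identify vectors on $S$ with step functions on $k$ equal subintervals of $[0,1]$. Then $\bar x$ becomes a function $X_k$ that converges to $X$ in $L^2$. The quotient in (\ref{gam}) becomes the one in (\ref{cq}), with $X_k$ in place of $X$. Every fixed $Y\in L^2$ is a limit of such step functions, so the lower limit in (\ref{gam}) is at least $\Gamma_q$.

For the upper limit, let $h=(\E Y^2)^{1/2}$. Replacing $X_k$ by $X$ changes the numerator by at most $2\E|X_k-X|^q\to0$. This handles all $Y$ with $h\ge h_0$, for any fixed $h_0>0$. For $h<h_0$, use $|x|^q-|x-v|^q\le\min\{|v|^q,|x|^{q-1}|v|\}$. For any $a>0$, it bounds the quotient by
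\[
\PP(|X_k|\le a)^{1-q/2}+(h_0/a)^{1-q}.
\]
Choosing first $a$ and then $h_0$ small makes this less than $\Gamma_q$ for large $k$. This proves (\ref{gam}).

Every feasible point of (\ref{con}) has the form $\bar x-e+z$, where $e$ is supported in $S$, $z_S=0$ and $Az=Ae$. Its cost is $\|\bar x-e\|_q^q+\|z\|_q^q$. The condition $\alpha>\ag$ means $c_q\alpha^{1-q/2}>\Gamma_q$. In that case, (\ref{gam}) and the lower bound of Lemma \ref{cost} show that the cost exceeds $\|\bar x\|_q^q$ whenever $e\ne0$. The same is obvious if $e=0$ and $z\ne0$.

If $\alpha<\ag$, fix $Y$ whose quotient in (\ref{cq}) exceeds $c_q\alpha^{1-q/2}$, and let $e$ approximate $Y$. The upper bound of Lemma \ref{cost} gives a feasible point of cost at most $\|\bar x\|_q^q-ck$. Since $\|\bar x\|_q^q\le Ck$, the second claim follows.
\end{proof}

We can now answer the question of \cite{ZPLX} for the regularized problem itself. In the next theorem, the algorithm coincides with that of \cite{ZPLX} after finitely many sweeps.

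\begin{theorem}\label{where}
Let $\alpha>\alpha_\mu$, and take $\lambda_t=\max\{\lambda_1\rho^{t-1},\lambda\}$ as in Theorem \ref{up}. W.h.p.\ there is $\lambda_0=\lambda_0(A,\bar x)>0$ such that, for all $0<\lambda<\lambda_0$, the iterates converge to a local minimizer $x_\lambda$ of $T_\lambda$ with support exactly $S$. Moreover,
\begin{enumerate}
\item[(a)] if $\alpha>\ag$, then $x_\lambda$ is the unique global minimizer of $T_\lambda$;
\item[(b)] if $\alpha<\ag$, then $T_\lambda(x_\lambda)\ge(1+c)\min T_\lambda$, where $c>0$ does not depend on $N$ or $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an instance on which (\ref{std}) and the events of Theorems \ref{up} and \ref{glob} hold, and let $\lambda\to0$. The constants $C'$ below may depend on the instance.

The limit $x_\lambda$ exists by Lemma \ref{quote}(b), and it tends to $\bar x$ by (\ref{rate}). By (\ref{inv}), its support is $I=S\cup F$ with $F$ $\eps$-small. Put $u=\bar x-x_\lambda$ and $f=(A^TA-\mathrm{Id})u$, so that $\|f_I\|\le\|u\|/2$. The stationarity equations give $|u_i|\le|f_i|+C'\lambda$ on $S$ and $|u_i|\le|f_i|$ on $F$. Thus $\|u\|\le C'\lambda$, which is less than $\eta_\mu$ for small $\lambda$. Hence $F=\emptyset$, and $x_\lambda$ is a local minimizer by Lemma \ref{quote}(c).

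(a) Let $\hat x$ be a global minimizer of $T_\lambda$. Then $T_\lambda(\hat x)\le\lambda\|\bar x\|_q^q$, so $\hat x$ stays bounded and its cluster points solve (\ref{con}). By Theorem \ref{glob}, $\hat x\to\bar x$. Write $z=\hat x_{S^c}$ and $r=y-A\hat x$. Since $A_S$ is injective,
\[
\tfrac12\|r\|^2+\lambda\|z\|_q^q\le\lambda\big(\|\bar x\|_q^q-\|\hat x_S\|_q^q\big)\le C'\lambda(\|r\|+\|z\|).
\]
As $z\to0$, eventually $\|z\|_q^q\ge C'\|z\|$, and so $\|r\|\le C'\lambda$. A nonzero $z_j$ would satisfy $\lambda q|z_j|^{q-1}=|A_j^Tr|\le C'\lambda$, which is impossible when $z$ is small. Hence $\hat x$ and $x_\lambda$ are both critical points, near $\bar x$, of the restriction of $T_\lambda$ to vectors supported in $S$. For small $\lambda$ this restriction is strictly convex on a fixed neighborhood of $\bar x$. Therefore $\hat x=x_\lambda$.

(b) We have $T_\lambda(x_\lambda)/\lambda\ge\|x_\lambda\|_q^q\to\|\bar x\|_q^q$. On the other hand, Theorem \ref{glob} gives $\min T_\lambda/\lambda\le(1-c)\|\bar x\|_q^q$.
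\end{proof}

\section{Numerical Examples}

This section evaluates the formulas; it reports no simulations. Taking $Y=X$ in (\ref{cq}) gives a lower bound on $\ag$. Subadditivity and Jensen's inequality give $\Gamma_q\le1$, and hence an upper bound:
\begin{equation}
\Big(\frac{\E|X|^q}{c_q(\E X^2)^{q/2}}\Big)^{\frac2{2-q}}\le\ag\le c_q^{-\frac2{2-q}}.\label{bounds}
\end{equation}
The table lists both bounds, rounded, for the five exponents used in the experiments of \cite{ZPLX}.

\begin{center}
\begin{tabular}{l|ccccc}\hline
$q$&0.1&0.3&0.5&0.7&0.9\\\hline
$c_q$&19.95&6.49&3.67&2.34&1.45\\
Lower bound in (\ref{bounds}), Gaussian $X$&0.040&0.094&0.136&0.192&0.336\\
Upper bound in (\ref{bounds})&0.043&0.111&0.176&0.270&0.509\\\hline
\end{tabular}
\end{center}

Suppose first that all nonzero entries have the same magnitude. The two bounds in (\ref{bounds}) then coincide, so the last row is the exact threshold of $l_q$ minimization. However, $\alpha_0=1$. For such signals the non-convex problem needs far fewer measurements than $l_1$ minimization, but CCD does not.

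Suppose next that $X$ is Gaussian, as in the experiments of \cite{ZPLX}. Then
\[
\alpha_0=\max_{\theta>0}\frac{\PP(\chi_3^2\le\theta^2)}{\theta^2}\approx0.214,
\]
attained near $\theta=1.37$. So $l_1$ minimization needs about $4.67$ times as many measurements as CCD with a small stepsize. For $q=1/2$, every stepsize $\mu<1$ already has $\alpha_\mu\le\alpha_0+1/9<0.33$.

For $q=0.1,0.3,0.5$, the table shows that $\ag<\alpha_0$. Whenever Theorem \ref{up} applies, CCD then finds the global minimizer. For $q=0.9$ the order is reversed. If $0.215<\alpha<0.335$, CCD with a small stepsize recovers $\bar x$ exactly, while an exact solver for (\ref{con}) returns a different vector.

\section{Conclusion}

For $k=o(N)$ and $m\sim2\alpha k\log(N/k)$ noiseless Gaussian measurements, we have shown that
\begin{enumerate}
\item[(i)] CCD with geometric continuation, optimized over its stepsize and continuation ratio, has the sharp recovery threshold $\alpha_0$, which depends on the amplitudes but not on $q$;
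\item[(ii)] global $l_q$ minimization has the sharp threshold $\ag$, and for small $\lambda$ this threshold decides whether the local minimizer found by CCD is global.
\end{enumerate}

Compared with \cite{ZPLX}, the conditions no longer refer to the unknown limit, and they identify that limit. Three questions remain open. For a single fixed stepsize, we locate the threshold only in $[\alpha_0,\alpha_\mu]$. We do not treat noisy measurements. Finally, the proofs use $\log(N/k)\to\infty$, so they do not give the thresholds when $k$ is a fixed fraction of $N$.

\end{document}
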